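\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Sn}{\mathfrak S_N}
\newcommand{\m}{\mathfrak m}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A complexity view of differentiable\\ backflow determinants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to factors polynomial in $N$, how many backflow determinants with differentiable orbitals are needed to represent every smooth antisymmetric function of $N$ points of $\R^d$. For $d=3$ the answer is $3^{\lfloor N/2\rfloor}$, although $3(N-1)$ determinants with locally Lipschitz orbitals suffice. For $d=2$ it is $2^{\lfloor N/2\rfloor}$, and it rises to $4^N$ for $C^\infty$ orbitals.

\bigskip
\noindent\textbf{\textit{MSC Subject classification:}} 68T07, 81V74, 41A63, 13A50
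\end{abstract}

\section{Introduction}

How many determinants does a neural network need in order to express a wave function of $N$ fermions? Such a wave function is an antisymmetric function of $N$ points of $\R^d$. The usual architectures enforce antisymmetry by adding $K$ determinants whose entries, the orbitals, depend on one distinguished point and symmetrically on all the others. These are called backflow determinants or generalized Slater determinants. Since their sum is to be inserted into a differential operator, it is natural to ask for differentiable orbitals. The problem is to find the least $K$ for which every smooth antisymmetric function has such a representation.

We solve this problem in every dimension, up to a factor $dN^2$ on either side. In three dimensions
\[
\frac{3^{\lfloor N/2\rfloor}}{3N^2}\ \le\ K\ \le\ 3N^2\cdot 3^{\lfloor N/2\rfloor}.
\]
The lower bound needs differentiability at only one configuration, and the upper bound is reached with $C^1$ orbitals. The exponential growth is caused by differentiability itself, for we also show that $d(N-1)$ determinants with locally Lipschitz orbitals suffice. For $C^\infty$ or polynomial orbitals we identify the answer, again up to a polynomial factor, with a classical quantity of invariant theory. In the plane this is the $N$th Catalan number.

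\bigskip

The question has its roots in the fact that an antisymmetric polynomial in $N$ real variables is a symmetric multiple of the Vandermonde determinant. For $d\geq2$ there is no such common factor. Physicists have long compensated for this by letting the orbital of each particle respond to the positions of the others, an idea which goes back to the work of Feynman and Cohen on liquid helium \cite{FC56}. The FermiNet \cite{PSMF20} and the PauliNet \cite{HSN20} compute such orbitals by neural networks and obtain accurate energies with few determinants.

Hutter \cite{Hu20} examined the expressive power of these architectures and included continuity or differentiability of the representation among his requirements. He showed that one determinant suffices for $d=1$, with a controlled loss of smoothness. For $d\ge2$ his single determinant, like that of \cite{PSMF20}, has discontinuous orbitals, and the case of regular orbitals was left open. Chen and Lu \cite{CL23} gave a continuous representation of a different form and pointed out that it may fail to be Lipschitz or differentiable. Ye, Li, Gu, Lu, He and Wang \cite{YLG24} then proved that $dN+1$ determinants with continuous orbitals suffice. Their orbitals involve $N$th roots and are in general neither Lipschitz nor differentiable. If approximation is enough, few determinants are needed even with smooth orbitals: see Fu \cite{F26}, and Carleo and Rossi \cite{CR26}, who obtain density in $H^1$ from a single determinant for $d\le3$.

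Less is known about lower bounds. The exponential bound of Zweig and Bruna \cite{ZB22} concerns determinants without backflow. Huang, Landsberg and Lu \cite{HLL23} studied polynomial backflow orbitals for $d=3$ by counting dimensions, and asked when the corresponding secant varieties fill the ambient space. They state a lower bound of $N^{3N-3}$ determinants. However, the count in Section 4 of the arXiv version takes all orbitals to have the same degree, and we shall see after Theorem \ref{thm smooth} that the bound cannot hold for unrestricted orbitals. For these we know of no earlier superpolynomial lower bound in any regularity class.

\bigskip

Our starting point comes from another subject. Heintz, Ocar, Pardo, Rojas Paredes and Segura \cite{HOP22} exclude differentiable perfect learning algorithms by sending many curves through a single degenerate point. The chain rule forces the behaviour along all these curves to pass through one derivative, which is too small to account for it. In our setting the degenerate point is a configuration where the particles collide in $\lfloor N/2\rfloor$ separate pairs. The leading terms of a wave function along the lines through this point form an arbitrary tensor with $d^{\lfloor N/2\rfloor}$ entries. For a differentiable backflow determinant they are fixed by at most $dN^2$ numbers. The longer part of the paper shows that, for $C^1$ orbitals, obstructions of this kind are essentially the only ones.

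\section{An unfeasibility result}

Let $N\ge2$, $d\ge1$ and $X:=(\R^d)^N$. The symmetric group $\Sn$ acts on $N$-tuples by $(\sigma x)_{\sigma(j)}=x_j$. A function $\psi:X\to\R$ is antisymmetric if $\psi(\sigma x)=\operatorname{sgn}(\sigma)\psi(x)$. An \emph{orbital map} is a map
\[
\Phi=(\Phi_1,\dots,\Phi_N):X\to(\R^N)^N\qquad\text{with}\qquad\Phi(\sigma x)=\sigma\Phi(x).
\]
Equivalently, $\Phi_j(x)=\varphi(x_j;(x_l)_{l\neq j})$ with $\varphi$ symmetric in its last $N-1$ arguments. We regard $\Phi(x)$ as the matrix with columns $\Phi_j(x)$ and call $\det\Phi$ a \emph{backflow determinant}. It is a \emph{Slater determinant} if $\Phi_j(x)=\varphi(x_j)$. A constant or a symmetric factor in front of a backflow determinant can be absorbed into one row.

We write $K_{\rm Lip}$, $K_{\rm diff}$, $K_1$ and $K_\infty$ for the least $K$ such that every antisymmetric $C^\infty$ function on $X$ is a sum of $K$ backflow determinants whose orbital maps are, respectively, locally Lipschitz, differentiable, $C^1$ and $C^\infty$. We define $K_{\rm pol}$ in the same way for polynomial functions and polynomial orbital maps. Let
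\[
b(N,d):=\max\Big\{\prod_{c=1}^q\binom d{s_c-1}\ :\ q\geq1,\ s_c\ge1,\ s_1+\dots+s_q=N\Big\}.
\]
Parts of size two give $b(N,d)\ge d^{\lfloor N/2\rfloor}$. Equality holds for $d\le3$, since then no factor exceeds $d$ and parts of size one contribute $1$.

The \emph{clusters} of a configuration $p\in X$ are the classes $C_1,\dots,C_q$ of indices $j$ with equal $p_j$. Put $s_c:=|C_c|$ and $j_c:=\min C_c$. The \emph{leading form} of a function $\psi$ at $p$ is
\[
L_p\psi(u):=\lim_{t\to0}\frac{\psi(p+tu)}{t^{N-q}},\qquad u\in X,
\]
if the limit exists. For $q=N$ it is the constant $\psi(p)$. Let $W_p$ be the space of forms which are multilinear in the $N-q$ vectors $u_j-u_{j_c}$, $j\in C_c\setminus\{j_c\}$, and alternating in those which belong to the same cluster. It has the basis
\[
w_I(u):=\prod_{c=1}^q\det\big((u_j-u_{j_c})_\alpha\big)_{\alpha\in I_c,\ j\in C_c\setminus\{j_c\}},
\]
where $I=(I_1,\dots,I_q)$, $I_c\subset\{1,\dots,d\}$ and $|I_c|=s_c-1$. Hence $b(N,d)$ is the largest value of $\dim W_p$.

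\begin{lemma}\label{lem leading}
Let the orbital map $\Phi$ be differentiable at $p$ and put $y_c:=\Phi_{j_c}(p)$. For each cluster with $s_c\ge2$ there is an $N\times d$ matrix $B_c$ such that
\begin{equation}\label{eq difference}
\Phi_j(p+tu)-\Phi_l(p+tu)=tB_c(u_j-u_l)+o(t)\qquad(j,l\in C_c).
\end{equation}
The leading form of $\det\Phi$ at $p$ belongs to $W_p$ and equals
\begin{equation}\label{eq form}
\det(A_1,\dots,A_N),\qquad
A_j:=\begin{cases}y_c&\text{if }j=j_c,\\ B_c(u_j-u_{j_c})&\text{if }j\in C_c\setminus\{j_c\}.\end{cases}
\end{equation}
Conversely, arbitrary real data $(y_c,B_c)_c$ arise from a Slater determinant with polynomial orbitals of degree less than $2N$.
\end{lemma}

\begin{proof}
Let $j\neq l$ lie in $C_c$ and let $\tau$ be their transposition. We have $\tau p=p$ and $\Phi_l(x)=\Phi_j(\tau x)$. By the chain rule the left side of \eqref{eq difference} is
\[
t\,D\Phi_j(p)(u-\tau u)+o(t)=tB_{jl}(u_j-u_l)+o(t),
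\]
where $B_{jl}:=(\partial_j-\partial_l)\Phi_j(p)$ and $\partial_j$ is the derivative with respect to $x_j\in\R^d$. If $\sigma$ permutes $C_c$ and fixes the other indices, differentiating $\Phi_{\sigma(j)}(\sigma x)=\Phi_j(x)$ at $p$ gives $B_{\sigma(j)\sigma(l)}=B_{jl}$. So $B_{jl}$ depends only on $c$, which proves \eqref{eq difference}.

Now subtract column $j_c$ of $\Phi(p+tu)$ from the other columns of its cluster and divide each of the $N-q$ new columns by $t$. The limit of the determinant is \eqref{eq form}, which visibly lies in $W_p$.

For the converse take polynomials $P_c$ on $\R^d$ of degree $q-1$ which equal $1$ at $p_{j_c}$ and $0$ at the other points of $p$. For suitable affine maps $\varphi_c:\R^d\to\R^N$, the map $\varphi:=\sum_cP_c^2\varphi_c$ has any prescribed values $y_c$ and derivatives $B_c$ at the points $p_{j_c}$.
\end{proof}

The first part of the lemma holds equally for complex valued orbitals. A cluster contributes $N$ entries to the data if $s_c=1$ and $(d+1)N$ entries otherwise, so at most $dNs_c$ in both cases. Thus \eqref{eq form} depends polynomially on at most $dN^2$ numbers. Let $V_K$ be the Zariski closure in $W_p\otimes\C$ of the set of sums of $K$ forms \eqref{eq form} with complex data, and let $V_0:=\{0\}$. The following is the classical argument for the growth of secant varieties.

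\begin{lemma}\label{lem secant}
Every multiple of a basis element $w_I$ is of the form \eqref{eq form}. If $K\geq1$ and $(K-1)dN^2<\dim W_p$, then $V_{K-1}\subsetneq V_K$.
\end{lemma}

\begin{proof}
Let $y_c$ be the $j_c$th unit vector. In the rows $C_c\setminus\{j_c\}$ of $B_c$ place the coordinate functionals indexed by $I_c$, and fill the other rows with zeros. Then \eqref{eq form} equals $w_I$, and scaling $y_1$ gives its multiples.

If $V_{K-1}=V_K$, then $V_{K-1}$ is stable under addition of any form \eqref{eq form}. It is therefore all of $W_p\otimes\C$. But its dimension is at most $(K-1)dN^2$.
\end{proof}

The two lemmas show that, up to an exponential threshold, differentiable backflow does not save even one term of a generic sum of Slater determinants.

\begin{theorem}\label{thm lower}
Let $p\in X$, $K\ge1$ and $(K-1)dN^2<\dim W_p$. For almost every sum $\psi$ of $K$ Slater determinants with real polynomial orbitals of degree less than $2N$, there is no identity
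\[
\psi=\sum_{k=1}^{K-1}f_k\det\Phi^{(k)}
\]
near $p$ with orbital maps $\Phi^{(k)}$ differentiable at $p$ and functions $f_k$ continuous at $p$, whether real or complex valued. In particular
\[
K_{\rm diff}\ \ge\ \frac{b(N,d)}{dN^2}\ \ge\ \frac{d^{\lfloor N/2\rfloor}}{dN^2}.
\]
\end{theorem}

\begin{proof}
The factor $f_k$ multiplies the leading form by $f_k(p)$. By Lemma \ref{lem leading} such an identity therefore implies $L_p\psi\in V_{K-1}$.

The form $L_p\psi$ is a polynomial function of the coefficients of the orbitals of $\psi$. By the last part of Lemma \ref{lem leading}, it runs through all sums of $K$ forms \eqref{eq form} with real data, and these are Zariski dense in $V_K$. By Lemma \ref{lem secant} the condition $L_p\psi\in V_{K-1}$ defines a proper algebraic subset of the space of coefficients, which has measure zero. For the last assertion take $p$ with $\dim W_p=b(N,d)$ and $K=\lceil b(N,d)/(dN^2)\rceil$.
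\end{proof}

For $100$ particles in $\R^3$ the bound exceeds $10^{19}$. The argument extends in two directions which matter for applications.

First, some networks, including the FermiNet, also receive the distances $|x_j-x_l|$, which are not differentiable at collisions. This does not help. Let $p$ consist of $\lfloor N/2\rfloor$ pairs and at most one single point, and let $n(x)$ be the vector of distances within these pairs. All other distances are smooth near $p$. So with differentiable activations we have $\Phi(x)=\widehat\Phi(x,n(x))$ near $p$, where $\widehat\Phi$ is differentiable at $(p,0)$. Since $n(p+tu)=O(t)$ and $n$ is unchanged by the transposition of a pair, \eqref{eq difference} still holds. So does the bound $d^{\lfloor N/2\rfloor}/(dN^2)$.

Second, one may replace the sum of determinants by any fixed antisymmetric $C^\infty$ function $F:(\R^m)^N\to\R$, for instance one built from Pfaffians, applied to a differentiable equivariant map $\Phi:X\to(\R^m)^N$. The value $F(z)$ is zero when one of the differences $z_j-z_{j_c}$, $j\in C_c\setminus\{j_c\}$, is zero. Applying the fundamental theorem of calculus once in each difference, we write $F(z)$ as a multilinear form in these differences with coefficients smooth in $z$. By \eqref{eq difference}, $L_p(F\circ\Phi)$ is then a smooth function of at most $dmN$ numbers. Every element of $W_p$ is the leading form of an antisymmetric polynomial, by Lemmas \ref{lem leading} and \ref{lem secant}. Hence representing all these polynomials requires width $m\ge b(N,d)/(dN)$.

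\bigskip

For $C^\infty$ orbitals we can also use the point where all particles collide. Let $\mathcal S$ be the ring of symmetric polynomials on $X$, let $\m\subset\mathcal S$ consist of those without constant term, and let $\mathcal A$ be the $\mathcal S$-module of antisymmetric polynomials. This module is finitely generated by the Hilbert--Noether theorem, so
\[
a(N,d):=\dim\mathcal A/\m\mathcal A
\]
is finite. The next lemma is standard invariant theory; see \cite{Su16} for a related decomposition of fermionic wave functions.

\begin{lemma}\label{lem generators}
There are Slater determinants $\Delta_1,\dots,\Delta_{a(N,d)}$ of monomials such that every antisymmetric $C^\infty$ function is $\sum_kf_k\Delta_k$ with symmetric $C^\infty$ functions $f_k$. For a polynomial the $f_k$ can be taken to be polynomials.
\end{lemma}

\begin{proof}
The Slater determinants of monomials span $\mathcal A$. Choose among them a basis of $\mathcal A/\m\mathcal A$. By induction on the degree these generate $\mathcal A$ over $\mathcal S$.

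Schwarz's theorem \cite{Sc75} states that, for an orthogonal representation of a compact Lie group, every invariant $C^\infty$ function is a $C^\infty$ function of any finite system of generators of the invariant polynomials. Let $\Sn$ act on $X\times\R$, through the sign on the last coordinate $t$. The invariant polynomials are generated by a finite system $P$ of generators of $\mathcal S$, by $t^2$ and by the $t\Delta_k$. If $\psi$ is antisymmetric and $C^\infty$, we obtain $t\psi(x)=F(P(x),t^2,(t\Delta_k(x))_k)$ with $F$ smooth. Differentiate with respect to $t$ at $t=0$.
\end{proof}

Fix $e$ such that every homogeneous element of $\mathcal A$ of degree greater than $e$ lies in $\m\mathcal A$. For an antisymmetric $C^\infty$ function $\psi$, let $[\psi]\in\mathcal A/\m\mathcal A$ be the class of its Taylor polynomial of degree $e$ at $0$.

\begin{lemma}\label{lem reduction}
For every $C^\infty$ orbital map $\Phi$ there is a Slater determinant $\Delta$ with polynomial orbitals of degree less than $N$ such that $[\det\Phi]=[\Delta]$.
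\end{lemma}

\begin{proof}
We may replace $\Phi$ by its Taylor polynomial of degree $e$, which is again an orbital map. Let $\varphi$ be an entry of $\Phi_1$. Symmetric polynomials in several vectors are generated by power sums \cite[Chapter II]{We46}. Hence $\varphi$ is a polynomial in the coordinates of $x_1$ and in the sums
\[
\sum_{j\ge2}x_j^\alpha=\sum_{j\geq1}x_j^\alpha-x_1^\alpha,\qquad\alpha\in\mathbb Z_{\geq0}^d.
\]
Thus $\varphi\in\mathcal S[x_1]$. For a linear form $\lambda$ on $\R^d$, expanding $\prod_j(T-\lambda(x_j))$ and putting $T=\lambda(x_1)$ shows that $\lambda(x_1)^N\in\m\mathcal S[x_1]$. These powers span the forms of degree $N$ in $x_1$. Consequently
\[
\varphi=\varphi_0(x_1)+\sum_\alpha f_\alpha x_1^\alpha,\qquad\deg\varphi_0<N,\quad f_\alpha\in\m.
\]
The $j$th entry of the same row is $\varphi_0(x_j)+\sum_\alpha f_\alpha x_j^\alpha$. Expand $\det\Phi$ multilinearly in the rows. Every term which involves some $f_\alpha$ lies in $\m\mathcal A$, and the remaining term is the required $\Delta$.
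\end{proof}

We also use Haiman's theorem \cite{Ha02}. For $d=2$, the quotient of the polynomial ring of $X$ by the ideal generated by $\m$ has dimension $(N+1)^{N-1}$. Its antisymmetric part, which is $\mathcal A/\m\mathcal A$, has dimension $\frac1{N+1}\binom{2N}N$.

\begin{theorem}\label{thm smooth}
Both $K=K_\infty$ and $K=K_{\rm pol}$ satisfy
\[
\frac{a(N,d)}{N\binom{N+d-1}d}\ \le\ K\ \le\ a(N,d).
\]
For $d=2$ both are $4^{N-O(\log N)}$.
\end{theorem}

\begin{proof}
The upper bound is Lemma \ref{lem generators}. By Lemma \ref{lem reduction}, the classes of sums of $K$ smooth backflow determinants lie in the image of a polynomial map of $KN\binom{N+d-1}d$ variables. This image must be all of $\mathcal A/\m\mathcal A$. The last statement follows from Haiman's theorem.
\end{proof}

This answers the question of \cite{HLL23} up to a polynomial factor, in terms of $a(N,d)$. One may also work with one homogeneous degree at a time, as is done there, and take the worst degree. The lower bound then loses at most a factor $N^2$, since by Lemma \ref{lem reduction} the space $\mathcal A/\m\mathcal A$ lives in degrees at most $N(N-1)$. For $d=3$ we have
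\[
\frac1{N+1}\binom{2N}N\ \le\ a(N,3)\ \le\ (N+1)^{N-1}.
\]
The left inequality follows by setting the third coordinates equal to zero. For the right one, the quotient ring for $d=3$ is an image of the tensor product of those for $d=2$ and $d=1$. The latter is the regular representation, so the sign representation occurs $(N+1)^{N-1}$ times in the product. In particular $K_{\rm pol}<N^{3N-3}$.

Hutter also asks, after Theorem 4 of \cite{Hu20}, whether antisymmetric $C^k$ functions admit $C^k$ orbitals when $k\ge1$. For $N\geq3$ the column operations used above give a negative answer, for any $d$ and any finite number of determinants. Indeed, if $\Phi$ is $C^k$, then $\Phi_1(tu)$ and the differences $\Phi_j(tu)-\Phi_1(tu)$ are polynomials in $t$ up to $o(t^k)$, and the differences are $O(t)$. So $\det\Phi(tu)$ is a polynomial in $t$ up to $o(t^{k+1})$. This fails for the Vandermonde determinant of the first coordinates multiplied by $|x|^{k+1/2-N(N-1)/2}$, which is $C^k$ and positively homogeneous of degree $k+\frac12$.

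\section{A feasibility result}

We now show that Theorem \ref{thm lower} is sharp. We shall cancel the leading forms of a given function at all collisions, beginning with the most degenerate ones, and then represent the remainder with $O(dN)$ determinants. As in \cite{CL23,YLG24}, we project the particles onto finitely many generic directions. Weighting such directions continuously is an idea of \cite{DLS24}.

Let $\mathcal D$ be the vector space of all finite sums of backflow determinants with $C^1$ orbital maps. By Lemma \ref{lem generators} it contains the antisymmetric $C^\infty$ functions. Let $Y_q\subset X$ be the closed set of configurations with at most $q$ clusters, so that $Y_0=\emptyset$ and $Y_N=X$. On $Y_q\setminus Y_{q-1}$ the partition into clusters is locally constant. Put $M:=d(N-1)$. The sign $\lesssim$ hides constants which depend only on $N$, $d$ and the choices made in the next lemma.

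\begin{lemma}\label{lem directions}
There are unit vectors $\xi_1,\dots,\xi_M\in\R^d$, a number $\kappa>0$ and symmetric functions $\chi_1,\dots,\chi_M:X\to[0,1]$ with sum $1$ which have the following properties. If $\chi_k(x)\ne0$, then
\begin{equation}\label{eq good}
|\xi_k\cdot(x_j-x_l)|\ge\kappa|x_j-x_l|\qquad\text{for all }j,l.
\end{equation}
The restriction of $\chi_k$ to each $Y_q\setminus Y_{q-1}$ is continuous. On $X\setminus Y_{N-1}$ the function $\chi_k$ is smooth and $|\nabla\chi_k(x)|\lesssim1/\min_{j\ne l}|x_j-x_l|$.
\end{lemma}

\begin{proof}
Put $\zeta_{jl}(x):=(x_j-x_l)/|x_j-x_l|$ whenever $x_j\neq x_l$. Let $Z$ be the closure of the set of tuples $(\zeta_{jl}(x))_{j\ne l}$ with $x\notin Y_{N-1}$. These tuples are invariant under translations and dilations, so $Z$ is a compact semialgebraic set of dimension at most $M-1$.

Call a unit vector bad for $\zeta\in Z$ if it is orthogonal to some $\zeta_{jl}$. For $d=1$ there are no bad vectors. For $d\ge2$ the set of $(\zeta,\xi_1,\dots,\xi_M)$ with every $\xi_k$ bad for $\zeta$ has dimension at most $M-1+M(d-2)<M(d-1)$. So we can choose $\xi_1,\dots,\xi_M$ which are not all bad for any $\zeta\in Z$. By compactness, $\max_k\min_{j\neq l}|\xi_k\cdot\zeta_{jl}|\ge2\kappa$ on $Z$ for some $\kappa>0$. Since $X\setminus Y_{N-1}$ is dense, every $x\in X$ satisfies \eqref{eq good} for some $k$, even with $2\kappa$ in place of $\kappa$.

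Let $\eta:\R\to[0,1]$ be smooth, zero on $[-\kappa,\kappa]$ and equal to $1$ outside $(-2\kappa,2\kappa)$. Let $\eta_k(x)$ be the product of the $\eta(\xi_k\cdot\zeta_{jl}(x))$ over all ordered pairs with $x_j\ne x_l$. Then $\sum_k\eta_k\ge1$, and $\chi_k:=\eta_k/\sum_{k'}\eta_{k'}$ has the stated properties.
\end{proof}

We treat one direction $\xi=\xi_k$ at a time and write $\chi=\chi_k$. Let $\ell_1(x)\le\dots\le\ell_N(x)$ be the numbers $\xi\cdot x_j$ in increasing order, and let $g_i:=\ell_{i+1}-\ell_i$, $1\le i<N$, be the gaps. Put
\[
J(x):=\{i:g_i(x)=0\},\qquad G(x):=\prod_{i\notin J(x)}g_i(x),\qquad\delta(x):=\min_{i\notin J(x)}g_i(x),
\]
with $G=\delta=1$ if all gaps vanish. Let $\Omega:=\{x:\xi\cdot x_1\le\dots\le\xi\cdot x_N\}$, with interior $\Omega^\circ$. Let $\Gamma$ be the closed set of points of $\Omega$ satisfying \eqref{eq good}, and put $\Gamma_q:=\Gamma\cap(Y_q\setminus Y_{q-1})$.

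On $\Gamma$ the vectors $v_i(x):=x_{i+1}-x_i$ satisfy $g_i\le|v_i|\le g_i/\kappa$. Hence the clusters of $x\in\Gamma_q$ are intervals of indices, determined by $J(x)$, and $|J(x)|=N-q$. A convergent sequence in $\Gamma_q$ has its limit in $Y_{q-1}$ exactly when $\delta\to0$ along it. We measure leading forms by $\|L\|:=\max_{|u|\le1}|L(u)|$.

\begin{lemma}\label{lem estimates}
Let $r\in\mathcal D$ and let $x$ run through a sequence in $\Gamma_q$ with limit $p$. Then $\|L_xr\|=O(G(x))$, and for $q=N$ also $|\nabla r(x)|=O(G(x)/\delta(x))$. If $p\in Y_{q-1}$ and $L_pr=0$, these estimates hold with $o$ in place of $O$.
\end{lemma}

\begin{proof}
Let $\Phi$ be one of the orbital maps occurring in $r$, and let $\tau_i$ transpose $i$ and $i+1$. Then
\[
E_i(x):=\Phi_{i+1}(x)-\Phi_i(x)=\Phi_i(\tau_ix)-\Phi_i(x)=R_i(x)v_i(x),
\]
where $R_i(x):=\int_0^1(\partial_i-\partial_{i+1})\Phi_i(x+t(\tau_ix-x))\,dt$ is continuous on $X$. The multilinear form
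\[
T_x(z_1,\dots,z_{N-1}):=\sum_\Phi\det\big(\Phi_1(x),R_1(x)z_1,\dots,R_{N-1}(x)z_{N-1}\big)
\]
depends continuously on $x$, and $r(x)=T_x(v_1(x),\dots,v_{N-1}(x))$. For $x\in\Gamma$ it follows that
\begin{equation}\label{eq T}
L_xr(u)=T_x(z),\qquad z_i=\begin{cases}v_i(u)&\text{if }i\in J(x),\\v_i(x)&\text{if }i\notin J(x).\end{cases}
\end{equation}
This gives $\|L_xr\|=O(G(x))$.

Suppose $L_pr=0$. Since $p\in\Gamma$, formula \eqref{eq T} shows that $T_p(z)=0$ whenever $z_i=v_i(p)$ for all $i\notin J(p)$. By continuity and multilinearity,
\begin{equation}\label{eq small}
|T_x(z)|\le o(1)\prod_{i\in J(p)}|z_i|\qquad\text{if }z_i=v_i(x)\text{ for all }i\notin J(p).
\end{equation}
Eventually $J(x)\subset J(p)$, and the gaps $g_i(x)$ with $i\notin J(p)$ stay away from zero. So \eqref{eq T} and \eqref{eq small} give $\|L_xr\|=o(G(x))$.

Now let $q=N$. The derivative of $r$ at $x$ in a unit direction $u$ is
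\[
\sum_\Phi\det(D\Phi_1u,E_1,\dots,E_{N-1})+\sum_{i=1}^{N-1}\sum_\Phi\det(\Phi_1,E_1,\dots,DE_iu,\dots,E_{N-1}).
\]
The first sum is $O(G)$ and the term with index $i$ is $O(G/g_i)$. As $\delta$ is bounded, the total is $O(G/\delta)$.

Suppose again that $p\in Y_{N-1}$ and $L_pr=0$. Then $\delta\to0$, so the first sum and the terms with $i\notin J(p)$ are $o(G/\delta)$. For $i\in J(p)$ we have $v_i(p)=0$, whence $DE_i(p)u=R_i(p)v_i(u)$. By continuity $DE_i(x)u=R_i(x)v_i(u)+o(1)$. The term with index $i$ is therefore
\[
T_x\big(v_1(x),\dots,v_i(u),\dots,v_{N-1}(x)\big)+o(G/g_i),
\]
and this is $o(G/g_i)$ by \eqref{eq small}.
\end{proof}

Next we build an orbital map which separates the particles in the direction $\xi$. We use the following gluing principle. Let $f$ be continuous on $X$, of class $C^1$ on an open set $U$ and zero outside $U$. If $\nabla f$ is bounded on bounded subsets of $U$, then $f$ is locally Lipschitz. If $\nabla f$ tends to zero at every boundary point of $U$, then $f$ is $C^1$ and its gradient vanishes outside $U$. Both statements follow from the mean value theorem, applied on a segment up to its first point outside $U$.

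Let $H_{ij}(x)$ be $1$ if $\xi\cdot x_j>\ell_i(x)$ and $0$ otherwise. This function is locally constant on $\{g_i>0\}$. On that set define
\[
\gamma_i:=\Big(\sum_{j\le i<l}\frac1{\ell_l-\ell_j}\Big)^{-1},
\]
and put $\gamma_i:=0$ elsewhere. Then $g_i/N^2\le\gamma_i\le g_i$. The sum extends over all pairs of particles on opposite sides of the $i$th gap. Hence $\gamma_i$ is smooth on $\{g_i>0\}$, and there $|\nabla\gamma_i|\le\sqrt2\,\gamma_i^2\sum(\ell_l-\ell_j)^{-2}\le\sqrt2$.

A \emph{gauge} is a continuous nondecreasing function $\omega:[0,\infty)\to[0,1]$ which is positive on $(0,\infty)$. Given a gauge, put $\theta_i:=\int_0^{\gamma_i}\omega(2N^2t)\,dt$. On $\{g_i>0\}$ we have
\begin{equation}\label{eq theta}
\frac{g_i\,\omega(g_i)}{2N^2}\le\theta_i\le g_i,\qquad|\nabla\theta_i|\le\sqrt2\,\omega(2N^2g_i),
\end{equation}
where the lower bound comes from integrating over $[\gamma_i/2,\gamma_i]$. From now on we number the rows of an orbital map by $0,\dots,N-1$, with unit vectors $e_0,\dots,e_{N-1}$. Define
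\[
\Theta_j:=e_0+\sum_{i=1}^{N-1}\theta_iH_{ij}\,e_i.
\]
By the gluing principle the orbital map $\Theta$ is locally Lipschitz, and it is $C^1$ if $\omega(0)=0$. On $\Omega$ it satisfies
\begin{equation}\label{eq steps}
\Theta_1=e_0,\qquad\Theta_{i+1}-\Theta_i=\theta_ie_i.
\end{equation}

We say that a nonnegative function on a subset of $X$ is \emph{negligible} if it tends to zero along every bounded sequence in that subset with $\delta\to0$.

\begin{lemma}\label{lem gauge}
If $\varepsilon$ is negligible, there is a gauge with $\omega(0)=0$ such that $\varepsilon/\omega(\delta)^{2N}$ is negligible.
\end{lemma}

\begin{proof}
Choose $\delta_1>\delta_2>\cdots$ tending to zero such that $\varepsilon(x)\le n^{-2N-1}$ whenever $|x|\le n$ and $\delta(x)\le\delta_n$. Put $\omega(0):=0$ and $\omega(\delta_{n+1}):=1/n$, interpolate linearly, and put $\omega:=1$ beyond $\delta_2$. If $\delta_{n+1}<\delta(x)\le\delta_n$ and $|x|\le n$, the quotient is at most $1/n$.
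\end{proof}

The following lemma is the inductive step.

\begin{lemma}\label{lem step}
Let $1\le q<N$, and let $r\in\mathcal D$ satisfy $L_pr=0$ for all $p\in Y_{q-1}$. There is a sum $r'$ of $M\,b(N,d)$ backflow determinants with $C^1$ orbital maps such that $L_p(r-r')=0$ for all $p\in Y_q$.
\end{lemma}

\begin{proof}
Put $b:=b(N,d)$. It suffices to find, for each of the $M$ directions, a sum of $b$ determinants whose leading form at every $p\in Y_q$ is $\chi(p)L_pr$. By Lemma \ref{lem estimates} the function $\varepsilon(p):=\|L_pr\|/G(p)$ is negligible on $\Gamma_q$. Choose $\omega$ by Lemma \ref{lem gauge} and form the corresponding $C^1$ map $\Theta$.

For $p\in\Gamma_q$ the space $W_p$ depends only on $J=J(p)$. Enumerate its basis $(w_I)$ as $w_{J,1},\dots,w_{J,b_J}$, where $0\le b_J\le b$, and write
\begin{equation}\label{eq mu}
\chi(p)L_pr=\prod_{i\notin J}\theta_i(p)\cdot\sum_{\beta=1}^{b_J}\mu_\beta(p)\,w_{J,\beta}.
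\end{equation}
By \eqref{eq theta} we have $|\mu_\beta|\lesssim\varepsilon/\omega(\delta)^N$. Hence $\mu_\beta(p)\to0$ when $p$ tends to a point of $Y_{q-1}$.

Fix $\beta\le b$. We first prescribe linear maps $\Lambda(p):X\to(\R^N)^N$ for $p\in Y_q$, which will be the derivatives of a correction to $\Theta$. Let $p\in\Gamma_q$. If $\beta>b_J$, put $\Lambda(p):=0$. Otherwise let $w_{J,\beta}=w_I$. The set $J\cap C_c$ has $s_c-1$ elements; let $i\mapsto\alpha(i)$ be its increasing bijection onto $I_c$. For $i\in J$ put $\lambda_i:=|\mu_\beta(p)|^{1/(N-q)}$, and attach the sign of $\mu_\beta(p)$ to the first of these numbers, so that $\prod_{i\in J}\lambda_i=\mu_\beta(p)$. Define
\[
(\Lambda(p)u)_j:=\sum_{i\in J\cap C_c}\lambda_i\,(u_j-\bar u_c)_{\alpha(i)}\,e_i\qquad(j\in C_c),
\]
where $\bar u_c$ is the mean of the $u_l$ with $l\in C_c$. This map commutes with the stabilizer of $p$, and each $\Sn$-orbit meets $\Gamma$ in at most one point. So we may put $\Lambda(\sigma p):=\sigma\Lambda(p)\sigma^{-1}$. On the rest of $Y_q$ put $\Lambda:=0$.

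We claim that $\Lambda$ is continuous on $Y_q$. At points of $Y_{q-1}$ this follows from $\mu_\beta\to0$. Near a point which violates \eqref{eq good}, $\Lambda$ is zero. By symmetry it remains to consider $p\in\Gamma_q$. The points of $Y_q$ near $p$ lie in $\Omega$ and have the same clusters and the same set $J$. On them the leading form of $r$ varies continuously, by Lemma \ref{lem leading}. So \eqref{eq mu} defines continuous functions $\mu_\beta$ there, and these vanish outside $\Gamma$ because $\chi$ does. This proves the claim.

Moreover,
\begin{equation}\label{eq whitney}
\Lambda(p)(p'-p)=o(|p'-p|)
\end{equation}
uniformly for $p,p'$ in compact subsets of $Y_q$. To see this, let $p$ and $p'$ tend to a common limit. If the limit lies in $Y_{q-1}$, then $\Lambda(p)\to0$. Otherwise $p$ and $p'$ eventually have the same clusters, and the left side is zero.

By Whitney's extension theorem \cite{Wh34}, a continuous field of linear maps on a closed set which satisfies \eqref{eq whitney} is the derivative, on that set, of a $C^1$ map vanishing there. We obtain a $C^1$ map $\Psi:X\to(\R^N)^N$ with $\Psi=0$ and $D\Psi=\Lambda$ on $Y_q$. Averaging $\sigma^{-1}\Psi(\sigma x)$ over $\Sn$ preserves both conditions, so we may assume that $\Psi$ is an orbital map.

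We compute the leading form of $\det(\Theta+\Psi)$ at $p\in Y_q$ by Lemma \ref{lem leading}. The vectors $y_c$ come from $\Theta$ alone. The matrices $B_c$ come from $\Psi$ alone. Indeed, for $j,l$ in one cluster, $\theta_i(H_{ij}-H_{il})$ vanishes near $p$ if $g_i(p)>0$ and has zero derivative at $p$ if $g_i(p)=0$.

If $p\notin\Sn\Gamma_q$, then all $B_c$ vanish. As $p$ has fewer than $N$ clusters, the leading form is zero, and so is $\chi(p)L_pr$. The leading form is also zero if $p\in\Gamma_q$ and $\beta>b_J$.

Let finally $p\in\Gamma_q$ and $\beta\le b_J$, with the clusters numbered from left to right. In \eqref{eq form} replace the columns $y_c$ with $c\ge2$ by $y_c-y_{c-1}$. By \eqref{eq steps}, the first column is then $e_0$, and column $i+1$ is $\theta_ie_i$ for $i\notin J$. The matrix is now block diagonal, and its other blocks are
\[
\big(\lambda_i\,(u_j-u_{j_c})_{\alpha(i)}\big)_{i\in J\cap C_c,\ j\in C_c\setminus\{j_c\}}.
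\]
Its determinant is $\prod_{i\notin J}\theta_i(p)\cdot\mu_\beta(p)\,w_{J,\beta}(u)$. Summing over $\beta$ gives $\chi(p)L_pr$ by \eqref{eq mu}. By antisymmetry the same holds on all of $\Sn\Gamma_q$.
\end{proof}

It remains to treat functions whose leading forms vanish at all collisions. The same construction yields the Lipschitz representation.

\begin{lemma}\label{lem last}
Every $r\in\mathcal D$ is a sum of $M$ backflow determinants with locally Lipschitz orbital maps. If $L_pr=0$ for all $p\in Y_{N-1}$, then $r$ is a sum of $2M$ backflow determinants with $C^1$ orbital maps.
\end{lemma}

\begin{proof}
Let $U:=\Sn\Omega^\circ$, the set where all gaps are positive. It suffices to represent $\chi r$ on $U$ by one determinant in the first case and by two in the second, with orbital maps of the required class on $X$. The sum over the $M$ directions then agrees with $r$ on a dense set, and hence everywhere.

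Let $\rho$ be a $C^1$ function on $\Omega^\circ$. Extend it symmetrically to $U$ and by zero to $X$. Put $h_j:=\sum_iH_{ij}$, which is locally constant on $U$ and equals $j-1$ on $\Omega^\circ$, and define the orbital map
\[
\Phi^\rho_j:=\Theta_j+\rho\,h_j\,(e_1+\dots+e_{N-1}).
\]
On $\Omega^\circ$ its first column is $e_0$, and the differences of consecutive columns are $\theta_ie_i+\rho\,(e_1+\dots+e_{N-1})$. These form a rank one perturbation of a diagonal matrix, so
\begin{equation}\label{eq update}
\det\Phi^\rho=\det\Theta+\rho\,Q,\qquad\det\Theta=\prod_i\theta_i,\qquad Q:=\sum_i\prod_{l\ne i}\theta_l.
\end{equation}
By \eqref{eq theta} we have $Q\gtrsim\omega(\delta)^NG/\delta$ and $|\nabla Q|\lesssim G/\delta^2$. For a $C^1$ function $f$ on $\Omega^\circ$ put $\varepsilon_f:=(|f|+\delta|\nabla f|)/G$. By the quotient rule, $\rho:=f/Q$ satisfies
\begin{equation}\label{eq rho}
\frac{|\rho|}{\delta}+|\nabla\rho|\ \lesssim\ \frac{\varepsilon_f}{\omega(\delta)^{2N}}.
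\end{equation}

The function $\varepsilon_{\chi r}$ vanishes on $\Omega^\circ\setminus\Gamma$. On $\Omega^\circ\cap\Gamma=\Gamma_N$ we have $\varepsilon_{\chi r}\lesssim\varepsilon_r$, since $|\nabla\chi|\lesssim1/\delta$ by Lemma \ref{lem directions}. By Lemma \ref{lem estimates}, $\varepsilon_{\chi r}$ is therefore bounded on bounded sets. Under the hypothesis of the second statement it is also negligible.

For the first statement take $\omega\equiv1$ and $f:=\chi r-\det\Theta$. By \eqref{eq theta}, $\varepsilon_f$ is bounded on bounded sets as well. By \eqref{eq rho} and the gluing principle, the functions $\rho h_j$ are locally Lipschitz on $X$. By \eqref{eq update}, $\det\Phi^\rho=\chi r$ on $\Omega^\circ$, and by antisymmetry on $U$.

For the second statement take $f:=\chi r$ and choose $\omega$ for $\varepsilon_f$ by Lemma \ref{lem gauge}. By \eqref{eq rho}, both $\rho$ and $\nabla\rho$ tend to zero at the boundary of $U$. Hence $\Theta$ and $\Phi^\rho$ are $C^1$, and $\chi r=\det\Phi^\rho-\det\Theta$ on $U$.
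\end{proof}

Together with Theorem \ref{thm lower}, the last two lemmas give the main result.

\begin{theorem}\label{thm main}
For all $N\ge2$ and $d\ge1$,
\[
K_{\rm Lip}\le d(N-1)\qquad\text{and}\qquad\frac{b(N,d)}{dN^2}\ \le\ K_{\rm diff}\ \le\ K_1\ \le\ dN^2\,b(N,d).
\]
In particular, for $d=2$ and $d=3$ both $K_{\rm diff}$ and $K_1$ equal $d^{N/2+O(\log N)}$.
\end{theorem}

\begin{proof}
The lower bound is Theorem \ref{thm lower}. An antisymmetric $C^\infty$ function lies in $\mathcal D$ by Lemma \ref{lem generators}, so Lemma \ref{lem last} gives $K_{\rm Lip}\le M$. For $K_1$, apply Lemma \ref{lem step} with $q=1,\dots,N-1$, each time to the remainder of the preceding step, which again lies in $\mathcal D$. The hypothesis is empty for $q=1$. Then apply Lemma \ref{lem last} to the final remainder. The number of determinants used is at most
\[
(N-1)M\,b(N,d)+2M\ \le\ d(N^2-1)\,b(N,d).\qedhere
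\]
\end{proof}

\section{Outlook}

Theorems \ref{thm smooth} and \ref{thm main} separate three levels of regularity. In the plane, the number of determinants is at most linear for Lipschitz orbitals. It grows with base $\sqrt2$ for $C^1$ orbitals and with base $4$ for $C^\infty$ orbitals. We do not know the base for $C^k$ orbitals with fixed $k\ge2$. In three dimensions the base for $C^1$ orbitals is $\sqrt3$, while for $C^\infty$ orbitals we have only expressed the answer through $a(N,3)$. The formula $a(N,3)=2\,(4N+1)!/((N+1)!\,(3N+2)!)$, suggested by the computations in \cite{Ha94}, would give the base $256/27$.

All these statements concern exact representation. Since the varieties $V_K$ are closed, Theorem \ref{thm lower} also excludes approximation by smooth representations in the $C^{N-1}$ topology near $p$. It does not exclude approximation in the energy norm, which is possible by \cite{CR26}. It would be interesting to know how the number of determinants affects the rate of that approximation when the derivatives of the orbitals are bounded. A further question is whether ground states of Hamiltonians with only pair interactions have leading forms outside $V_K$ for exponentially large $K$.

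\end{document}
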